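\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[a4paper, margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}

\title{Every Integral Reproducing Kernel Banach Space is Complemented in the ReLU Barron Space of an Infinite Planar Comb}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Barron space of shallow ReLU networks is an integral Reproducing Kernel Banach space (RKBS), and every integral RKBS is the dual of a separable space. We prove a converse. Let the data set be a comb $K\times[-1,1]$, where $K\subset\R$ is compact and countably infinite. Then the Barron space of the ReLU, or of any positive integer power of it, contains a $(1+\varepsilon)$-isomorphic and $(1+\varepsilon)$-complemented copy of the dual of every separable Banach space. For an integral RKBS, the embedding is a weighted composition operator. It follows that these Barron spaces are isomorphic to Johnson's universal conjugate space and fail the approximation property. In contrast, the ReLU Barron space is isomorphic to a space of measures if $K$ is finite or the data are one-dimensional.
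\end{abstract}

\section{Introduction}
The Barron space of \citet{emawu} consists of the infinitely wide shallow networks whose weights have finite total size. \citet{spek} placed it in the class of integral Reproducing Kernel Banach spaces (RKBS), and identified each member of that class with the dual of a separable space of functions of the weights. Their duality theorem uses only that the kernel is continuous and vanishes at infinity. One might expect much more to be true for the ReLU kernel. On an interval and on the whole of $\R^d$, for instance, the resulting space is a space of measures.

In this paper, we show that on general compact data sets the ReLU kernel has no such advantage, even with two inputs. Let the first input range over a countably infinite compact set $K$, such as $\{0,1,\frac12,\frac13,\dots\}$, and the second over $[-1,1]$. We call this data set a comb. Its Barron space, with all neurons allowed, contains the dual of every separable Banach space, almost isometrically and as the range of a projection of norm almost one. So the duality theorem cannot be improved by any isomorphic property that passes to complemented subspaces: if this one Barron space has such a property, then so does every dual of a separable space.

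For an integral RKBS, the embedding respects point evaluations. It has the form
\[(Uf)(x,y)=\omega(x,y)f(\tau(x)),\]
so each tooth of the comb carries a fixed profile, multiplied by one value of $f$. This applies to Barron spaces in any dimension, and to the generalised Barron spaces of any depth of \citet{ewdeep}.

As a consequence, the Barron space of such a comb contains $\ell^\infty$, has a complemented infinite-dimensional Hilbert subspace, and fails the approximation property. We also determine its isomorphism class. The same conclusions hold for a convergent sequence of data points in $\R^3$, and for the closure of a suitable disconnected open set in the plane.

\subsection{Research Context}
Spaces of networks parameterised by measures were studied by \citet{bach} and, as RKBS, by \citet{bartolucci}. A recent account is given by \citet{ongieparhi}. Their structure is known when the weights can be recovered from the function. In one dimension this is done by the second derivative \citep{savarese,ewrep}, and on $\R^d$ by the Radon transform \citep{ongie,parhi,bartolucci,unser}. On bounded domains the space is defined by restriction, and several such definitions agree \citep{siegel,devore}. Barron spaces are in general neither separable nor reflexive \citep{ewrep}, but the same is true of spaces of measures. We know of no earlier example of a shallow ReLU Barron space that contains $\ell^\infty$ or fails the approximation property.

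\citet{johnson} constructed a dual space in which the dual of every separable space is complemented. It is an $\ell^\infty$-sum of finite-dimensional spaces, and our left inverse is obtained by his compactness argument. \citet{godefroy} found a compact metric space whose Lipschitz-free space fails the approximation property. Their set is infinite-dimensional and is built from a Banach space without that property. Here both the data set and the kernel are elementary and fixed in advance.

The main difficulty is that the Barron norm is a quotient of a total variation norm, so independent tasks tend to have additive costs. We need one probability measure on the weights to perform infinitely many tasks at once. For this we use Riesz products, as in the theory of Sidon sets \citep{rudin}. Their factors are built from the standard secret sharing by products of random signs, and from the pigeonhole construction by which \citet{hodkinson} obtain conformal covers of hypergraphs. Both are reproved in the form that we need.

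\subsection{Overview}
Section~\ref{sec:spaces} recalls the spaces, treats the cases in which they are spaces of measures, and states the main theorem.

Section~\ref{sec:encoding} encodes a vector of a finite-dimensional normed space in the marginals of a non-negative function of the weights, together with dual functions which read it back.

Section~\ref{sec:embedding} multiplies infinitely many of these encodings, proves the main theorem and derives its consequences.

\subsection{Notation}
Banach spaces are real. We write $\mathcal{M}(\Omega)$ for the finite signed Radon measures with the total variation norm, and $\approx$ for isomorphism of Banach spaces. The set of limit points of $K\subset\R$ is $K'$. For a tuple $s$, we denote by $s_{-i}$ the tuple with its $i$-th entry removed.

We put $\mathrm{e}(c):=\exp(2\pi\sqrt{-1}\,c)$. A trigonometric polynomial is a finite linear combination of characters. On $\R^d$ these are the functions $\mathrm{e}(\gamma^Tx)$ with arbitrary frequencies $\gamma\in\R^d$. The mean of a trigonometric polynomial is its constant term.

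Throughout, $k\geq1$ is a fixed integer and $\sigma(y):=\max\{y,0\}^k$. The ReLU is the case $k=1$.

\section{Barron Spaces on Combs}
\label{sec:spaces}
In this section, we collect the facts about integral RKBS that are used later. We then compare combs with finitely and with infinitely many teeth.

\subsection{Integral RKBS and Their Preduals}
Let $X$ and $\Omega$ be locally compact separable metric spaces and let $\varphi\in C_0(X\times\Omega)$. The integral RKBS $\mathcal{F}(X,\Omega)$ is the range of the map $A$ below, with the quotient norm:
\[(A\mu)(x):=\int_\Omega\varphi(x,w)\,d\mu(w),\qquad \|f\|:=\inf_{f=A\mu}\|\mu\|_{\mathcal{M}(\Omega)}.\]
The generalised Barron spaces of \citet{ewdeep} have this form, with $\Omega$ the unit ball of the previous layer in the uniform topology.

Let $E$ be the closed span in $C_0(\Omega)$ of the functions $\varphi_x:=\varphi(x,\cdot)$. It is separable, and its annihilator is the null space of $A$. Hence, isometrically,
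\begin{equation}\label{eq:duality}
\mathcal{F}(X,\Omega)=E^*,\qquad f(x)=\langle f,\varphi_x\rangle .
\end{equation}
This is the duality theorem of \citet[Theorem 15]{spek}, whose adjoint space $\mathcal{G}(\Omega,X)$ is dense in $E$. By the Banach--Alaoglu theorem, closed balls of $\mathcal{F}(X,\Omega)$ are closed under pointwise limits.

\subsection{Barron Spaces}
For compact $X\subset\R^d$, the Barron space $\B_k(X)$ is the integral RKBS with
\[\Omega=\{(v,b)\in\R^d\times\R \mid \|v\|_1+|b|=1\},\qquad\varphi(x,(v,b))=\sigma(v^Tx+b).\]
For $k=1$ this is the space of \citet{emawu}, see \citet{ewrep}. By homogeneity, a measure $\mu$ on $\R^{d+1}$ defines a network of norm at most $\int(\|v\|_1+|b|)^k\,d|\mu|$. Also, the norm of an operator $f\mapsto\sum_jf(x_j)z_j$ with finitely many terms is the supremum of its norms on the neurons indexed by $\Omega$.

A \emph{comb} is a set $K\times[-1,1]$ with $K\subset\R$ non-empty, compact and countable. Its \emph{teeth} are the segments $\{x\}\times[-1,1]$ with $x\in K$. The following lemma is a direct extension of the known description on an interval.

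\begin{lemma}\label{lem:measures}
If $X$ is a compact subset of $\R$ or a comb with finitely many teeth, then $\B_1(X)\approx\mathcal{M}(X)$.
\end{lemma}
\textit{Proof.} Let $X\subset\R$ and consider the bounded map
\[\mathcal{M}(X)\to\B_1(X),\qquad\nu\mapsto\nu(\{\max X\})+\int\sigma(\,\cdot-c)\,d\nu(c).\]
Every Barron function on $X$ is a constant plus such an integral over the convex hull of $X$. If $c$ lies in a gap of $X$, then $\sigma(\,\cdot-c)$ agrees on $X$ with a convex combination of the neurons at the two ends of the gap. So the map is onto. The displayed function is affine on each gap. If it vanishes on $X$, then $\nu(\{\max X\})=0$ by evaluation at $\min X$, and the function vanishes on $(-\infty,\max X]$. Differentiating twice gives $\nu=0$.

For a finite comb, restriction to the teeth is a bounded injection into $\B_1([-1,1])^{|K|}$. Let $\delta>0$ be a lower bound for the gaps of $K$. A normalised neuron $\sigma(vy+b)$ on the tooth at $x_0$ extends to $\sigma(vy+b+(x-x_0)/\delta)$, which vanishes on all teeth to the left. Fitting the teeth from left to right shows that restriction is onto. \qed

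\subsection{The Universality Theorem}
With infinitely many teeth, the only restriction on the space is the one imposed by \eqref{eq:duality}.

\begin{theorem}\label{thm:main}
Let $X=K\times[-1,1]$ be a comb with infinitely many teeth and let $\varepsilon>0$. Let $E\neq\{0\}$ be a separable Banach space and $\mathcal{E}\subset E$ a set of unit vectors with dense span. Then there are maps $\tau:K\to\mathcal{E}$ and $\omega:X\to\R$ such that
\[(Ut)(x,y):=\omega(x,y)\langle t,\tau(x)\rangle\]
defines a bounded operator $U:E^*\to\B_k(X)$, and there is a bounded operator $V:\B_k(X)\to E^*$ with
\begin{equation}\label{eq:factor}
VU=\mathrm{Id}_{E^*},\qquad\|U\|\|V\|\leq1+\varepsilon .
\end{equation}
\end{theorem}

In particular, $U$ has distortion at most $1+\varepsilon$, and $UV$ is a projection onto its range of norm at most $1+\varepsilon$. The proof is completed in Section~\ref{sec:inverse}.

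\begin{corollary}
Let $X$ and $\varepsilon$ be as above and let $\mathcal{F}(X_0,\Omega_0)$ be a non-zero integral RKBS. There are $\tau:K\to X_0$ and $\omega:X\to\R$ such that $(Uf)(x,y):=\omega(x,y)f(\tau(x))$ maps $\mathcal{F}(X_0,\Omega_0)$ into $\B_k(X)$ and has a left inverse $V$ with $\|U\|\|V\|\leq1+\varepsilon$.
\end{corollary}
\textit{Proof.} Use \eqref{eq:duality}, let $\mathcal{E}$ consist of the normalised non-zero $\varphi_x$, and absorb the normalising factors into $\omega$. \qed

\section{Encoding a Norm in Marginals}
\label{sec:encoding}
A measure $\mu$ on $\R^2$ defines the network $\int\sigma(y-ax-b)\,d\mu(a,b)$. On the tooth at $x$, this network depends only on the image of $\mu$ under $(a,b)\mapsto ax+b$, which we call the \emph{marginal at $x$}. In this section, we let a non-negative density depend non-linearly on a vector $t$, while the parts of it that the teeth can see depend affinely on $t$.

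We fix a normed space $Z$ of dimension $n\geq 1$ and a basis $e^1,\dots,e^n$ of $Z^*$ consisting of unit vectors. Let $z^1,\dots,z^n$ be the dual basis and $D:=n\max_l\|z^l\|\geq1$. Given an integer $L\geq3$, we put $N:=nL$ and list each pair $(e^l,z^l/L)$ exactly $L$ times. The resulting pairs $(e_i,z_i)$ satisfy
\begin{equation}\label{eq:frame}
\sum_{i=1}^Ne_i(t)z_i=t\quad(t\in Z),\qquad\|z_i\|\leq D/N .
\end{equation}

\subsection{Sharing a Sign Vector}
We first replace $t$ by a random element of
\[J:=\Big\{\beta\in\{-1,1\}^N\ \Big|\ \big\|\textstyle\sum_i\beta_iz_i\big\|\leq1+2D/L\Big\}.\]

\begin{lemma}\label{lem:round}
If $\|t\|\leq1$, then $(e_i(t))_{i=1}^N$ lies in the convex hull of $J$.
\end{lemma}
\textit{Proof.} This is the usual rounding of vertices. The vector lies in the polytope $\{y\in[-1,1]^N\mid\sum_iy_iz_i=t\}$. At a vertex $y$, the $z_i$ with $|y_i|<1$ are linearly independent, so there are at most $n$ of them. The vertex is a convex combination of sign vectors $\beta$ that differ from it only in these entries, and they satisfy $\|\sum_i\beta_iz_i-t\|\leq2nD/N=2D/L$. \qed

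Next, we split $\beta$ into $N$ shares. The shares other than the $i$-th reveal $\beta_i$ and nothing else, and yet comparing the shares in pairs guarantees that $\beta\in J$.

\begin{lemma}\label{lem:share}
There are finite sets $W_1,\dots,W_N$, a set $S\subseteq\prod_jW_j$, a map $\ell:S\to J$ and, for each $\beta\in J$, a probability measure $\pi_\beta$ on $\ell^{-1}(\beta)$, such that
\begin{enumerate}
\item[(i)] $\ell_i(s)$ is determined by $s_{-i}$;
\item[(ii)] the law of $s_{-i}$ under $\pi_\beta$ is determined by $\beta_i$;
\item[(iii)] a tuple $s\in\prod_jW_j$ lies in $S$ if, for all $j\neq j'$, some element of $S$ agrees with it at $j$ and $j'$.
\end{enumerate}
\end{lemma}
\textit{Proof.} Consider $N\times N$ arrays of signs $M=(M_{ji})_{j\neq i}$ without a diagonal, and write $M_j$ for the $j$-th row. Put $\ell_i(M):=\prod_{j\neq i}M_{ji}$, which does not involve the row $M_i$. Call an array $B$ \emph{forbidden} if $\ell(B)\notin J$.

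An element of $W_j$ is a pair $(M_j,c_j)$. Here $M_j$ is a row, and $c_j$ assigns a number in $\{1,\dots,N-1\}$ to every forbidden $B$ with $B_j=M_j$. Let $S$ consist of the tuples for which $c_j(B)\neq c_{j'}(B)$ whenever $j\neq j'$ and both numbers are defined. Then (iii) is immediate. The rows of a tuple $s\in S$ do not form a forbidden array $M$, since $c_1(M),\dots,c_N(M)$ would be $N$ distinct numbers below $N$. So $\ell(s):=\ell(M)$ lies in $J$, and (i) holds.

To define $\pi_\beta$, draw $M$ uniformly subject to $\ell(M)=\beta$. For each forbidden $B$, the set $\{j\mid M_j=B_j\}$ has at most $N-1$ elements, because $M\neq B$. Let $j\mapsto c_j(B)$ be a uniformly random injection of this set into $\{1,\dots,N-1\}$, independently for each $B$.

Any choice of the rows $M_j$, $j\neq i$, with $\ell_i=\beta_i$ has exactly one completion with $\ell=\beta$. So these rows are uniform subject to $\ell_i=\beta_i$. Given $M$, the injections restricted to $j\neq i$ are independent uniform injections, and their domains do not depend on $M_i$. This proves (ii). \qed

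\subsection{Measures and Dual Functions on a Compact Group}
We now realise the shares as points of a plane, so that the $i$-th projection forgets exactly the $i$-th share. For the moment, the positions of the teeth are indeterminates $T_1,\dots,T_N$. Let $\F$ be the countable field generated over $\mathbb{Q}$ by
\[Y_i:=\frac{T_i-T_1}{T_2-T_1},\qquad i=1,\dots,N,\]
and let $\HH:=\mathrm{Hom}(\F,\R/\mathbb{Z})$ be the compact dual of the discrete additive group $\F$. With $(q\theta)(p):=\theta(qp)$, it is a vector space over $\F$ on which each scalar acts continuously. An infinite compact group is uncountable, so $\HH$ has infinite dimension over $\F$.

For $\alpha\in\HH^2$, put $\chi_i(\alpha):=\alpha_1+Y_i\alpha_2$. For distinct $i,l,m$, these projections satisfy
\begin{equation}\label{eq:relation}
(Y_l-Y_m)\chi_i+(Y_m-Y_i)\chi_l+(Y_i-Y_l)\chi_m=0 .
\end{equation}

\begin{lemma}\label{lem:group}
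There are probability measures $\nu_i^\pm$ on $\HH$, continuous functions $g_i:\HH\to[-1,1]$ and, for each $t\in Z$ with $\|t\|\leq1$, a probability measure $\mu_t$ on $\HH^2$, such that
\begin{enumerate}
\item[(a)] the image of $\mu_t$ under $\chi_i$ is $\frac12(1+e_i(t))\nu_i^++\frac12(1-e_i(t))\nu_i^-$;
\item[(b)] $g_i=\pm1$ on the support of $\nu_i^\pm$;
\item[(c)] $\|\sum_ig_i(\chi_i\alpha)z_i\|\leq1+4D/L$ for every $\alpha\in\HH^2$.
\end{enumerate}
\end{lemma}
\textit{Proof.} \emph{The measures.} Choose $\F$-linearly independent elements $\theta_{j,w}\in\HH$, for $1\leq j\leq N$ and $w\in W_j$. For $s\in S$, put
\[P(s):=\sum_j(-Y_j\theta_{j,s_j},\,\theta_{j,s_j}),\qquad\text{so that}\qquad\chi_iP(s)=\sum_j(Y_i-Y_j)\theta_{j,s_j}.\]
Thus $\chi_iP(s)$ and $s_{-i}$ determine each other. By Lemma~\ref{lem:share}(i), we may regard $\ell_i$ as a function on the finite set $C_i:=\chi_iP(S)$. By (ii), the image of $\pi_\beta$ under $\chi_iP$ depends only on the sign $\beta_i$, and we call it $\nu_i^\pm$ accordingly. Both signs occur, by Lemma~\ref{lem:round} with $t=0$. The same lemma gives a random $\beta\in J$ with mean $(e_i(t))_i$. Draw $s$ from $\pi_\beta$ and let $\mu_t$ be the law of $P(s)$. This gives (a).

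\emph{A slowly varying cut-off.} Choose an open neighbourhood $O_0$ of $0\in\HH$ with two properties. First, for each $i$ the sets $c+O_0$, $c\in C_i$, are disjoint. Second, if a triple in $C_i\times C_l\times C_m$ violates the linear relation \eqref{eq:relation}, then it still does so after adding any element of $O_0^3$. Both hold for small $O_0$, since there are finitely many points.

By \eqref{eq:relation}, each projection is an $\F$-linear combination of any two others. So there are open neighbourhoods $O_1,\dots,O_L$ of $0$ with $\overline{O_j}\subseteq O_{j-1}$ such that, whenever two of the $\chi_i\alpha$ lie in $O_j$, all of them lie in $O_{j-1}$. Take continuous $\Delta_j$ with $1_{O_j}\leq\Delta_j\leq1_{O_{j-1}}$ and put $\Delta:=\frac1L\sum_{j=1}^L\Delta_j$.

Given $\alpha$, let $j$ be the largest index such that two of the $\chi_i\alpha$ lie in $O_j$, or $j=0$ if there is none. Then $L\Delta(\chi_i\alpha)\geq j-1$ for all $i$, and $L\Delta(\chi_i\alpha)\leq j+1$ for all $i$ but at most one. Hence
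\begin{equation}\label{eq:flat}
|\Delta(\chi_i\alpha)-j/L|\leq1/L\qquad\text{for all $i$ but at most one.}
\end{equation}
We define $g_i(\theta):=\sum_{c\in C_i}\ell_i(c)\Delta(\theta-c)$. Then $|g_i|\leq1$ and (b) holds.

\emph{The bound.} Fix $\alpha$ and let $I:=\{i\mid\chi_i\alpha\in C_i+O_0\}$. If $|I|\leq2$, the sum in (c) has norm at most $2D/N$. Assume $|I|\geq3$, and for $i\in I$ choose $s^i\in S$ with $\chi_i\alpha\in\chi_iP(s^i)+O_0$. By the choice of $O_0$, any three of the points $\chi_iP(s^i)$ satisfy \eqref{eq:relation}. By linear independence, for distinct $i,l,m\in I$ and every $j$,
\[(Y_l-Y_m)(Y_i-Y_j)\theta_{j,s^i_j}+(Y_m-Y_i)(Y_l-Y_j)\theta_{j,s^l_j}+(Y_i-Y_l)(Y_m-Y_j)\theta_{j,s^m_j}=0.\]
The three coefficients vanish only for $j=i$, $j=l$ and $j=m$, respectively. No vector can occur just once among the terms with non-zero coefficient, so all these terms involve the same vector. Therefore $s^i_j$ has the same value $s_j$ for all $i\in I\setminus\{j\}$.

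Given $j\neq j'$, there is an $i\in I\setminus\{j,j'\}$, and $s^i$ agrees with $s$ at $j$ and $j'$. So $s\in S$ by Lemma~\ref{lem:share}(iii). Moreover, $\chi_iP(s)=\chi_iP(s^i)$ for $i\in I$, and hence
\[g_i(\chi_i\alpha)=\ell_i(s)\,\Delta\big(\chi_i(\alpha-P(s))\big)\]
for $i\in I$. This also holds for $i\notin I$, where both sides vanish. Applying \eqref{eq:flat} to $\alpha-P(s)$, and using \eqref{eq:frame} and $\ell(s)\in J$, we get
\[\Big\|\sum_ig_i(\chi_i\alpha)z_i\Big\|\leq\Big\|\sum_i\ell_i(s)z_i\Big\|+\frac DL+\frac DN\leq1+\frac{4D}L .\]
\qed

\subsection{Transfer to the Plane}
It remains to substitute points of $K$ for the indeterminates. The next lemma will keep the non-linear part of the density hidden from every tooth, including those that are not substituted. In this subsection, $K\subset\R$ is any compact set for which $K'$ has an isolated point $x_\infty$. All other points of $K$ near $x_\infty$ are then isolated in $K$.

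\begin{lemma}\label{lem:generic}
Let $\Sigma\subset\F\setminus\{0\}$ and $\Xi\subset\F\setminus\{Y_1,\dots,Y_N\}$ be finite. Every neighbourhood of $x_\infty$ contains distinct isolated points $x_1,\dots,x_N$ of $K$ such that the elements of $\Sigma\cup\Xi$ are defined at $\mathbf{x}=(x_1,\dots,x_N)$, those of $\Sigma$ do not vanish there, and
\[x_1+(x_2-x_1)r(\mathbf{x})\notin K\qquad\text{for all }r\in\Xi .\]
\end{lemma}
\textit{Proof.} Elements of $\F$ are invariant under a common translation or dilation of the variables, so we may assume $x_\infty=0$. We say that a property of $\mathbf{x}\in(K\setminus\{0\})^N$ holds \emph{eventually} if it holds whenever $|x_1|$ is small enough, $|x_2|$ is small enough depending on $x_1$, and so on. Finitely many such properties can be met at once.

A non-zero rational function $\psi$ is eventually defined and within a factor two of a monomial $cx_1^{n_1}\cdots x_N^{n_N}$, with $c\neq0$ and $n_j\in\mathbb{Z}$. To see this, keep the terms of lowest order in $T_N$ in the numerator and the denominator, then those of lowest order in $T_{N-1}$, and so on. This proves all claims but the last. If $\psi$ is homogeneous of degree one, then $\sum_jn_j=1$. According to the sign of the last non-zero $n_j$, the number $|\psi(\mathbf{x})|$ is then eventually as small or as large as we wish. Since $K'$ is bounded and $0$ is isolated in it, eventually $\psi(\mathbf{x})\notin K'$.

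Now let $r\in\Xi$ and $\phi:=T_1+(T_2-T_1)r$. This function commutes with common translations and dilations of the variables, so it is not constant. If $T_j$ is the last variable on which it depends, then
\[\phi=T_j+\psi(T_1-T_j,\dots,T_{j-1}-T_j)\]
with $\psi$ homogeneous of degree one. We have $\psi\neq0$, because $r\neq Y_j$. So eventually $c:=\psi(x_1,\dots,x_{j-1})$ is defined and lies outside $K'$. As $\partial\phi/\partial T_j\neq0$, the rational function $x_j\mapsto\phi(x_1,\dots,x_j)$ is eventually not constant. It tends to $c$ as $x_j\to0$ and takes the value $c$ only finitely often. A punctured neighbourhood of $c$ misses $K$, so eventually $\phi(\mathbf{x})\notin K$. \qed

\begin{theorem}\label{thm:level}
Let $0<\eta<1$ and $L\geq8D/\eta$. Every neighbourhood of $x_\infty$ contains distinct isolated points $x_1,\dots,x_N$ of $K$ for which there are real trigonometric polynomials $u_i,h_i,h_i^0$ on $\R$ and a finite set $\Gamma\subset\R^2$, such that
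\begin{enumerate}
\item[(a)] $|u_i|\leq1$, and $\|\sum_iu_i(ax_i+b)z_i\|\leq1+\eta$ for all $a,b\in\R$;
\item[(b)] $h_i$ and $h_i^0$ have mean zero, and the mean of $u_ih_i$ is within $\eta$ of $1$;
\item[(c)] $\xi\neq x\zeta$ for all $(\xi,\zeta)\in\Gamma$ and $x\in K$;
\item[(d)] for each $t\in Z$ with $\|t\|\leq1$, there is a real trigonometric polynomial $Q_t$ with frequencies in $\Gamma$ such that
\[R_t(a,b):=1+\sum_i\big(h_i^0+e_i(t)h_i\big)(ax_i+b)+Q_t(a,b)\geq0\qquad\text{on }\R^2 .\]
\end{enumerate}
\end{theorem}
\textit{Proof.} We first work on the group. By Pontryagin duality, the characters of $\HH^2$ are $\alpha\mapsto\mathrm{e}(\alpha_1(p)+\alpha_2(q))$, with frequencies $(p,q)\in\F^2$. Composing the character of $\HH$ with frequency $p$ with $\chi_i$ gives the frequency $(p,pY_i)$.

By the Stone--Weierstrass theorem, there are real trigonometric polynomials $\tilde u_i$ on $\HH$ with $|\tilde u_i|\leq1$ and $|\tilde u_i-g_i|\leq\eta/(2D)$. Put $\nu_i:=\frac12(\nu_i^+-\nu_i^-)$. Lemma~\ref{lem:group} gives
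\[\Big\|\sum_i\tilde u_i(\chi_i\alpha)z_i\Big\|\leq1+\eta,\qquad\Big|\int\tilde u_i\,d\nu_i-1\Big|\leq\eta/2 .\]
Let $\Phi\geq0$ be a trigonometric polynomial on $\HH^2$ with mean one. Then $\Phi*\mu_t$ is non-negative, has mean one, and has its frequencies among those of $\Phi$. By Lemma~\ref{lem:group}(a), its terms with frequencies $(p,pY_i)$, $p\neq0$, add up to $(\tilde h_i^0+e_i(t)\tilde h_i)\circ\chi_i$. Here $\tilde h_i^0$ and $\tilde h_i$ are real, have mean zero and do not depend on $t$, and $\tilde h_i$ has the Fourier coefficients $\hat\Phi(p,pY_i)\hat\nu_i(p)$. By letting $\Phi$ approximate a narrow bump at the origin, we make $\hat\Phi$ as close to $1$ as we wish on the frequencies of all $\tilde u_i\circ\chi_i$. So we can fix $\Phi$ such that the mean of each $\tilde u_i\tilde h_i$ is within $\eta$ of $1$.

Let $\Sigma$ consist of the non-zero frequencies of the $\tilde u_i$ and $\tilde u_i\tilde h_i$, and the non-zero coordinates of the frequencies of $\Phi$. Let $\Xi$ consist of the quotients $q/p\notin\{Y_1,\dots,Y_N\}$, for frequencies $(p,q)$ of $\Phi$ with $p\neq0$. Take $\mathbf{x}$ from Lemma~\ref{lem:generic}. Evaluation at $\mathbf{x}$ is a homomorphism on the ring of those elements of $\F$ that are defined there. Extend it to a $\mathbb{Q}$-linear map $\mathrm{ev}:\F\to\R$, and define $\iota:\R\to\HH$ and $\alpha:\R^2\to\HH^2$ by
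\[\iota(c)(p):=c\,\mathrm{ev}(p)\bmod1,\qquad\alpha(a,b):=\big(\iota(ax_1+b),\,\iota(a(x_2-x_1))\big).\]
For $p\in\Sigma$ we have $\mathrm{ev}(pY_i)=p(\mathbf{x})Y_i(\mathbf{x})$, and therefore
\[\chi_i(\alpha(a,b))(p)=\iota(ax_i+b)(p).\]
Let $u_i,h_i,h_i^0$ be the compositions of $\tilde u_i,\tilde h_i,\tilde h_i^0$ with $\iota$, and let $R_t:=(\Phi*\mu_t)\circ\alpha$. Then (a) holds. So does (b), since no frequency in $\Sigma$ is sent to zero.

Finally, $R_t$ has the form in (d), where $Q_t$ collects the non-zero frequencies $(p,q)$ of $\Phi$ with $q\neq pY_i$ for all $i$. On $\R^2$, these become
\[(\xi,\zeta)=\big(p(\mathbf{x})x_1+q(\mathbf{x})(x_2-x_1),\ p(\mathbf{x})\big).\]
If $p=0$, then $\zeta=0\neq\xi$. Otherwise, $\xi/\zeta\notin K$ by the choice of $\mathbf{x}$. This proves (c). \qed

\section{Embedding of Dual Spaces}
\label{sec:embedding}
In this section, we prove Theorem~\ref{thm:main}. We encode the restrictions of $t\in E^*$ to larger and larger finite-dimensional subspaces on disjoint groups of teeth, which we call levels. The densities of the levels are multiplied, so that the total mass remains one. A non-empty countable compact set has an isolated point, so we can fix an isolated point $x_\infty$ of $K'$.

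\subsection{Riesz Products of Weights}
Fix $0<\delta<1$ and put
\[\kappa(c):=\max\{1-2|c|,0\},\qquad\Theta(a,b):=\big(1+\delta+(a^2+b^2)/\delta\big)^k\geq(1+|a|+|b|)^k .\]
Let $p$ be a probability density on $\R^2$ of Schwartz class whose Fourier transform has compact support. After concentrating $p$ near the origin by a dilation, we have
\begin{equation}\label{eq:envelope}
\int\Theta p\leq(1+2\delta)^k,\qquad\int|a|\,p\leq1,\qquad\vartheta:=\int\kappa(ax_\infty+b)\,p\geq1-\delta .
\end{equation}
We write $p_x$ for the density of its marginal at $x$. Choose $r,r_0$ with $K\subset(-r,r)$ and $\operatorname{supp}\hat p\subseteq[-r_0,r_0]^2$, and put $r_1:=(1+r)r_0$. For a frequency $\gamma=(\xi,\zeta)$, let $d_x(\gamma):=\xi-x\zeta$. The marginal at $x$ of $p(a,b)\,\mathrm{e}(\xi a+\zeta b)$ has the Fourier transform $c\mapsto\hat p(cx-\xi,c-\zeta)$. Hence, for $|x|\leq r$,
\begin{equation}\label{eq:slice}
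\text{the marginal at $x$ of }p(a,b)\,\mathrm{e}(\xi a+\zeta b)\text{ vanishes if }|d_x(\gamma)|>r_1 .
\end{equation}
The same holds for $\Theta p$ in place of $p$, since multiplication by a polynomial does not enlarge the support of the Fourier transform.

\emph{The levels.} Choose non-zero finite-dimensional spaces $E_1\subseteq E_2\subseteq\cdots$ with dense union in $E$, each with a basis from $\mathcal{E}$. For $m=1,2,\dots$ in turn, apply Theorem~\ref{thm:level} to $Z=E_m^*$ with this basis, its constant $D_m$, and $\eta_m:=1/(2mD_m)$. We give the resulting objects an additional index $m$. We choose the points $x_{m,i}$ within $\eta_m$ of $x_\infty$ and different from those of earlier levels.

Let $\Lambda_m$ consist of $\Gamma_m$ and the frequencies of the ridge functions $h_{m,i}(ax_{m,i}+b)$ and $h_{m,i}^0(ax_{m,i}+b)$. For $\gamma\in\Lambda_m$ and $x\in K$, we have $d_x(\gamma)=0$ only if $x=x_{m,i}$ and $\gamma$ comes from one of the two ridge functions with that index $i$. These points are isolated in the compact set $K$. So the non-zero values of $|d_x(\gamma)|$, for $\gamma\in\Lambda_m$ and $x\in K$, have a lower bound $c_m>0$. Let $c_m'$ be an upper bound for $|d_x(\gamma)|$ over $\gamma\in\Lambda_m$ and $|x|\leq r$. We choose $\lambda_m$ so large that
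\begin{equation}\label{eq:lacunary}
\lambda_mc_m>r_1+\sum_{l<m}\lambda_lc_l'
\end{equation}
and, for every $i$,
\begin{equation}\label{eq:average}
\Big|\int\kappa(c)\,(u_{m,i}h_{m,i})(\lambda_mc)\,p_{x_{m,i}}(c)\,dc-\vartheta\Big|\leq4\eta_m .
\end{equation}
The second condition can be met by the Riemann--Lebesgue lemma. Indeed, as $\lambda_m\to\infty$, the integral tends to the mean of $u_{m,i}h_{m,i}$ times $\int\kappa p_{x_{m,i}}$. The first factor is within $\eta_m$ of $1$. The second lies in $[0,1]$ and is within $2\eta_m$ of $\vartheta$, by \eqref{eq:envelope} and because $\kappa$ is $2$-Lipschitz.

\emph{The embedding.} For $x=x_{m,i}$, define $\tau(x):=e_{m,i}\in\mathcal{E}$ and
\begin{equation}\label{eq:omega}
\omega(x,y):=\int_{\R^2}\sigma(y-ax-b)\,h_{m,i}\big(\lambda_m(ax_{m,i}+b)\big)\,p(a,b)\,da\,db .
\end{equation}
On all other teeth, put $\omega:=0$ and choose $\tau$ arbitrarily. This defines the linear map $U$ of Theorem~\ref{thm:main}.

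\begin{lemma}\label{lem:U}
The map $U$ sends $E^*$ into $\B_k(X)$, and $\|U\|\leq(1+2\delta)^k$.
\end{lemma}
\textit{Proof.} Let $\|t\|\leq1$ and write $t_m:=t|_{E_m}$. For $M\geq1$, consider the non-negative density
\[p_t^M(a,b):=p(a,b)\prod_{m=1}^MR_{m,t_m}(\lambda_ma,\lambda_mb).\]
Expand the product. Each term is $p$ times a multiple of a character with frequency $\gamma=\sum_m\lambda_m\gamma_m$, where $\gamma_m\in\Lambda_m\cup\{0\}$. Let $x\in K$. If $d_x(\gamma_m)\neq0$ for some $m$, then \eqref{eq:lacunary} for the largest such $m$ gives $|d_x(\gamma)|>r_1$. By \eqref{eq:slice}, the term does not contribute to the marginal at $x$.

Different levels use different teeth. So at $x=x_{m,i}$ with $m\leq M$, the density $p_t^M$ has the same marginal as
\[p(a,b)\Big(1+\big(h_{m,i}^0+\langle t,e_{m,i}\rangle h_{m,i}\big)\big(\lambda_m(ax_{m,i}+b)\big)\Big),\]
and at every other $x\in K$ it has the same marginal as $p$. The same argument for $\Theta p$ at $x=x_\infty$ shows that $\int\Theta p_t^M=\int\Theta p$. Therefore the network
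\[f^M(x,y):=\frac12\int_{\R^2}\sigma(y-ax-b)\,\big(p_t^M-p_{-t}^M\big)(a,b)\,da\,db\]
has norm at most $(1+2\delta)^k$. It equals $Ut$ on the teeth of the first $M$ levels and vanishes on all other teeth. So $f^M\to Ut$ pointwise, and closed balls of $\B_k(X)$ are closed under pointwise limits. \qed

\subsection{The Left Inverse}
\label{sec:inverse}
We recover $t|_{E_m}$ by pairing $Ut$ with measures over the data. Their dual functions on the weights are bounded by Theorem~\ref{thm:level}(a).

\begin{lemma}\label{lem:V}
There are linear maps $V_m:\B_k(X)\to E_m^*$, each using only finitely many values $f(x_{m,i},y)$ with $y$ a dyadic rational, such that
\begin{align}
\big\|V_m[\sigma(v_1x+v_2y+b_0)]\big\|&\leq(1+1/m)(|v_1|+|v_2|)^k&&(v_1,v_2,b_0\in\R),\label{eq:Vbound}\\
\big\|V_mUt-\vartheta\,t|_{E_m}\big\|&\leq3\|t\|/m&&(t\in E^*).\label{eq:Vrecover}
\end{align}
\end{lemma}
\textit{Proof.} We drop the index $m$ from the objects of level $m$. The function $\kappa(c)u_i(\lambda c)$ is continuous and supported in $[-\frac12,\frac12]$. It is therefore a uniform limit of combinations of B-splines of degree $k$ with simple dyadic knots in $[-1,1]$. Such a combination has the form
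\[G_i(c)=\sum_j\rho_{ij}\,\sigma(y_j-c)\]
and vanishes outside $[-1,1]$. By \eqref{eq:average}, we can choose it such that
\begin{equation}\label{eq:spline}
\sup_c|G_i(c)-\kappa(c)u_i(\lambda c)|\leq\eta,\qquad\Big|\int G_i(c)h_i(\lambda c)p_{x_i}(c)\,dc-\vartheta\Big|\leq5\eta .
\end{equation}
Define $V_mf:=\sum_{i,j}\rho_{ij}f(x_i,y_j)z_i$.

As $G_i$ vanishes for $c<-1$, the polynomial $\sum_j\rho_{ij}(y_j-c)^k$ is zero. It follows that $\sum_j\rho_{ij}=0$ and $\sum_j\rho_{ij}\sigma(c-y_j)=(-1)^{k+1}G_i(c)$. So $V_m$ annihilates the neurons with $v_2=0$. Any other neuron can be written as $f=\sigma(v_2(y-ax-b))$ with $a=-v_1/v_2$, and then
\[V_mf=\pm|v_2|^k\sum_iG_i(ax_i+b)z_i .\]
Since $|x_i-x_\infty|\leq\eta$, we have
\[\big|G_i(ax_i+b)-\kappa(ax_\infty+b)\,u_i(\lambda(ax_i+b))\big|\leq\eta+2\eta|a| .\]
Now Theorem~\ref{thm:level}(a), \eqref{eq:frame} and $\eta\leq D\eta=1/(2m)$ give
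\[\|V_mf\|\leq|v_2|^k\big(1+\eta+D\eta+2D\eta|a|\big)\leq(1+1/m)|v_2|^{k-1}(|v_1|+|v_2|),\]
which implies \eqref{eq:Vbound}. By \eqref{eq:omega},
\[V_mUt=\sum_i\langle t,e_i\rangle z_i\int G_i(c)h_i(\lambda c)p_{x_i}(c)\,dc .\]
By \eqref{eq:frame} and \eqref{eq:spline}, this is within $5D\eta\|t\|$ of $\vartheta\,t|_{E_m}$, which proves \eqref{eq:Vrecover}. \qed

\textit{Proof of Theorem~\ref{thm:main}.} By \eqref{eq:Vbound}, $\|V_m\|\leq1+1/m$. Fix a free ultrafilter $\mathcal{U}$ on $\mathbb{N}$ and put
\[\langle Vf,e\rangle:=\vartheta^{-1}\lim_{m\to\mathcal{U}}\langle V_mf,e\rangle,\qquad e\in\textstyle\bigcup_mE_m .\]
This is bilinear and bounded by $\vartheta^{-1}\|f\|\|e\|$, so it defines an operator $V:\B_k(X)\to E^*$. By \eqref{eq:Vrecover}, $VU=\mathrm{Id}$. By Lemma~\ref{lem:U} and \eqref{eq:envelope}, $\|U\|\|V\|\leq(1+2\delta)^k/(1-\delta)$, which is at most $1+\varepsilon$ for small $\delta$. \qed

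\subsection{Isomorphism Class and Approximation Property}
Take a sequence of finite-dimensional normed spaces which is dense, in every dimension, for the Banach--Mazur distance. Let $\mathcal{C}_1$ be its $\ell^1$-sum and $\mathcal{C}_\infty:=\mathcal{C}_1^*$. \citet{johnson} proved that the dual of every separable Banach space is isometric to the range of a norm-one projection on $\mathcal{C}_\infty$. A Banach space has the approximation property if its identity can be approximated by bounded operators of finite rank, uniformly on each compact set.

\begin{corollary}\label{cor:class}
Let $X$ be a comb with infinitely many teeth. For every $k\geq1$, we have $\B_k(X)\approx\mathcal{C}_\infty$. This space contains complemented copies of $\ell^q$ for all $1\leq q\leq\infty$, and it fails the approximation property.
\end{corollary}
\textit{Proof.} We use the decomposition method of \citet{pelczynski}: if $W\approx\ell^\infty(W)$, and each of $W$ and $W'$ is isomorphic to a complemented subspace of the other, then $W\approx W'$. The space $W:=\ell^\infty(\mathcal{C}_\infty)$ satisfies the first condition. All three of $W$, $\mathcal{C}_\infty$ and $\B_k(X)$ are duals of separable spaces. By Johnson's theorem and Theorem~\ref{thm:main}, each contains a complemented copy of every such dual. Hence $\B_k(X)\approx W\approx\mathcal{C}_\infty$.

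Each $\ell^q$ is the dual of a separable space. So is the separable reflexive space without the approximation property of \citet{enflo}, and that property passes to complemented subspaces. \qed

Together with Lemma~\ref{lem:measures}, this determines the ReLU Barron space of every comb up to isomorphism.

\subsection{Other Data Sets}
Finally, we show that the data set may be a convergent sequence, or the closure of an open set. For $n\geq1$, let
\[X_n:=\{(1/j,\,l2^{-n})\mid j,l\in\mathbb{Z},\ 1\leq j\leq n,\ |l|\leq2^n\}.\]

\begin{theorem}\label{thm:other}
Let $\varepsilon>0$. For each of the following compact sets $\tilde X$ and every separable Banach space $E$, there are operators $U:E^*\to\B_k(\tilde X)$ and $V:\B_k(\tilde X)\to E^*$ satisfying \eqref{eq:factor}:
\begin{enumerate}
\item[(a)] $K\times[-1,1]^{d-1}$, for $d\geq2$ and $K\subset\R$ compact and countably infinite;
\item[(b)] the convergent sequence $\{0\}\cup\bigcup_n2^{-n}(X_n\times\{1\})\subset\R^3$;
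\item[(c)] the closure of a suitable union of disjoint rectangles in $\R^2$, depending only on $\varepsilon$ and $k$.
\end{enumerate}
In particular, the conclusions of Corollary~\ref{cor:class} hold for these sets.
\end{theorem}
\textit{Proof.} (a) Extending a function constantly in the last $d-2$ variables is a contraction, and so is setting these variables to zero. Compose these maps with the operators of Theorem~\ref{thm:main}.

(b) Let $X$ be the comb with $K=\{0,1,\frac12,\dots\}$. For $f\in\B_k(X)$, put $\tilde f(\varrho x,\varrho y,\varrho):=\varrho^kf(x,y)$ for $\varrho\geq0$. This turns the bias of each neuron into a third weight, so $f\mapsto\tilde f$ is a contraction into $\B_k(\tilde X)$. We compose $U$ with it. Each $V_m$ uses only points of some $X_n$. Given $F\in\B_k(\tilde X)$, we apply $V_m$ to the function
\[(x,y)\mapsto2^{nk}F\big(2^{-n}(x,y,1)\big)\qquad\text{on }X_n .\]
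For $F=\tilde f$, this function is $f$. For a neuron with weights $(v_1,v_2,v_3)$ and bias $b$, it is the planar neuron with weights $(v_1,v_2)$ and bias $v_3+2^nb$. The bound \eqref{eq:Vbound} does not involve the bias, so the new maps have norm at most $1+1/m$. We conclude with the same ultrafilter limit.

(c) By Johnson's theorem, it is enough to treat $E=\mathcal{C}_1$. We repeat the construction, starting from any infinite comb, with one change. After fixing level $m$, we add to $K$ closed intervals $I_{m,i}\subset(-r,r)$ of positive length at most $1/m$, centred at the $x_{m,i}$ and disjoint from each other and from the rest of $K$. The point $x_\infty$ remains isolated in $K'$. So Theorem~\ref{thm:level} applies at the next level, and we take $c_{m+1}$ for the enlarged set.

Only finitely many frequencies $\gamma$ in the proof of Lemma~\ref{lem:U} are composed of levels up to $m$. We take $I_{m,i}$ so short that each inequality $|d_x(\gamma)|>r_1$ which holds for one of them at $x_{m,i}$ holds on all of $I_{m,i}$. For frequencies involving a later level, it holds on $I_{m,i}$ by \eqref{eq:lacunary}. So every term discarded at $x_{m,i}$ has zero marginal throughout $I_{m,i}$. Hence Lemma~\ref{lem:U} holds on the compact set $(\{x_\infty\}\cup\bigcup_{m,i}I_{m,i})\times[-1,1]$, with $\tau=e_{m,i}$ and $\omega$ given by \eqref{eq:omega} for $x\in I_{m,i}$. Lemma~\ref{lem:V} and the definition of $V$ are unchanged. \qed

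\section{Conclusion and Discussion}
We have shown that the ReLU Barron space of any infinite comb contains every integral RKBS as an almost isometric complemented subspace. For isomorphic properties that pass to complemented subspaces, nothing is therefore lost by replacing the ReLU with an arbitrary continuous kernel, as \citet{spek} do. A stronger structure theorem of this kind has to make assumptions on the geometry of the data. By Lemma~\ref{lem:measures}, two is the smallest input dimension in which this happens for the ReLU, since spaces of measures have the approximation property.

The theorem also has a limit on the side of the adjoint spaces. The embedding $U$ is weak$^*$ continuous, since it is bounded and its values at points are pairings with elements of $E$. The left inverse $V$ cannot be weak$^*$ continuous for every $E$. Otherwise the separable predual of $\B_k(X)$ would contain a complemented copy of every separable Banach space, and \citet{johnsonszankowski} proved that no separable space does.

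Our construction gives no useful bound on the frequencies $\lambda_m$ or on the number of data points, so it is not an efficient reduction between learning problems. It also relies on gaps between the teeth, in which the non-linear part of the weights is hidden. It does not decide whether the Barron space of a ball or a cube has the approximation property.

\end{document}
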